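\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bZ}{\mathbb{Z}}

\title{Testing the hidden dimension of reversible linear SDEs from partial and discrete observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
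\maketitle

\begin{abstract}
A reversible Ornstein-Uhlenbeck process of unknown dimension drives a vector-valued process that is observed at discrete times. We maximize the Kalman-Bucy quasi-likelihood over all hidden dimensions, without a penalty, bounding only the rates of the filter and the signal-to-noise ratio. The likelihood ratio for the hidden dimension has a finite limit whose law depends neither on the true dimension nor on the true coefficients. Under local alternatives the coefficients enter through a single matrix function, built from the minimal solution of the algebraic Riccati equation. We also prove an oracle inequality that determines the exact additive cost of not knowing the dimension.
\end{abstract}

\section{Introduction}
Let $W^1$ and $W^2$ be independent Wiener processes of dimensions $d_1$ and $d_2$, and let $(X,Y)$ solve
\begin{align}
 \label{eq-X}&dX_t=-aX_tdt+b\,dW_t^1,\\
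 \label{eq-Y}&dY_t=cX_tdt+\sigma\,dW_t^2,
\end{align}
where $-a$ is stable, $b$ and $\sigma$ are invertible, and $X$ is stationary and independent of $W^2$. The data are $Y_{ih}$, $i=0,\dots,n$. We put $T=nh$ and $\Sigma=\sigma\sigma'$. For known $d_1$, \citet{Kurisaki} constructed a quasi-likelihood from the stationary Kalman-Bucy filter, and proved that its maximizer is asymptotically normal with convergence of moments.

Since $X$ is never seen, $d_1$ is seldom known. Fitting too large a dimension destroys identifiability: one can append any independent Ornstein-Uhlenbeck coordinate to $X$, and a zero column to $c$, without changing $Y$. We ask what happens if the quasi-likelihood is nevertheless maximized over $d_1$ as well, with no bound on $d_1$.

We answer this for reversible hidden processes, that is, when $abb'=bb'a'$. The answer involves both extreme solutions $\gamma_+>0>\gamma_-$ of the algebraic Riccati equation
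\begin{align}
 \label{ARE}a\gamma+\gamma a'+\gamma c'\Sigma^{-1}c\gamma=bb'.
\end{align}
The maximal solution $\gamma_+$ is the error covariance of the filter. The minimal solution $\gamma_-$ is not a covariance, and \citet{Kurisaki} uses it only to show that the Riccati flow converges. We build from $\gamma_-$ an isometry which reduces the problem of detecting further hidden coordinates, on top of any given system, to the problem of detecting a signal in white noise. This has two consequences.
\begin{itemize}
 \item The likelihood ratio for dimension $d$, against dimension $d+r$ or against all dimensions, has a limit law that does not depend on $d$ or on the true coefficients. The local power is explicit in terms of $\gamma_-$ (Theorem \ref{main-1}).
 \item The excess filtering error of the unpenalized estimator has mean $\{d(d_2+1)+\delta+o(1)\}/T$, compared with $\{d(d_2+1)+o(1)\}/T$ when $d$ is known. The constant $\delta$ does not depend on $d$. The upper bound is uniform over systems of all dimensions, however close they are to losing identifiability (Theorem \ref{main-2}).
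\end{itemize}

Estimation in \eqref{eq-X}--\eqref{eq-Y} and related systems of known dimension is treated, for example, by \citet{Kutoyants}, \citet{Kurisaki} and \citet{Gaudlitz}, while \citet{Li} choose the dimension by information criteria. Likelihood ratios for overparametrized scalar ARMA models were studied by \citet{Hannan}, \citet{Veres} and \citet{DCG}. The last paper shows that the limit is free of the true parameters when the order under the alternative is bounded, and it is the closest predecessor of Theorem \ref{main-1}. We know of no such result for vector observations or for an alternative of unbounded order.

For independent samples from Gaussian and Poisson mixtures, \citet{Zhang}, extending \citet{Azais}, showed that the nonparametric maximum likelihood estimator has a tight likelihood ratio and a parametric rate when the true mixture is finite. Their limit is a supremum over a score set that depends on the true mixture, and their risk bound depends implicitly on the number of components. For reversible Markov chains, \citet{SongBerg} prove consistency of a shape-constrained spectral estimator. For filters with real spectrum, \citet{SLIP} obtain polylogarithmic regret by a convex relaxation.

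Several of our tools are classical. These are the correspondence between solutions of \eqref{ARE} and spectral factors \citep{LP}, the concavity of Gaussian likelihoods in the inverse spectral density \citep[see][]{GL}, and the description of likelihood ratios by tangent cones \citep{Chernoff}. The passage from a tangent cone to an oracle inequality follows \citet{Bellec}. The main new step is the computation of the cones in Proposition \ref{isometry} and Lemma \ref{cones}.

Section \ref{sec-main} gives the setting and the results, which are proved in Sections \ref{sec-proof-1} and \ref{sec-proof-2}. Section \ref{sec-one} makes them explicit for $d_2=1$.

\section{Notations, assumptions and main results}\label{sec-main}
We fix an interval $\Lambda=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$ and a number $\rho>1$. Our notations are as follows.
\begin{itemize}
 \item The prime is the transpose, $|\cdot|$ is the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. The space of real symmetric $d_2\times d_2$ matrices is $\bS$.
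 \item $t_i=ih$ and $\Delta_iZ=Z_{t_i}-Z_{t_{i-1}}$.
 \item For a matrix-valued measure $v$ with compact support in $(0,\infty)$ and a matrix function $\varphi$,
 \begin{align*}
  g_v(s)=\int\frac{v(d\lambda)}{s+\lambda},\quad \psi_v(s)=g_v(s)+g_v(-s),\quad v[\varphi]=\int\Tr\{\varphi(\lambda)v(d\lambda)\},
 \end{align*}
 and $\varphi'v\varphi$ is the measure $\varphi(\lambda)'v(d\lambda)\varphi(\lambda)$. The total variation of $v$ is $|v|_{\rm TV}$.
 \item $\deg v=\sum_\lambda\operatorname{rank}v(\{\lambda\})$ if $v$ has finite support, and $\deg v=\infty$ otherwise.
 \item $\cM$ is the set of finite measures on $\Lambda$ with positive semidefinite values in $\bS$, and $\cM(r)=\{m\in\cM:\deg m\le r\}$ for $0\le r\le\infty$.
 \item Integrals in $d\omega$ are over $\mathbb{R}$, with the integrand evaluated at $s=\mathrm{i}\omega$.
 \item Constants $C$ and $C_p$ never depend on $n$, on the true parameter or on any hidden dimension. We always take $n$ large.
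\end{itemize}

By reversibility, $b^{-1}ab$ is symmetric. After replacing $X$ by $b^{-1}X$ and renaming the coefficients, the system becomes
\begin{align}
 \label{normal}dX_t=-aX_tdt+dW^1_t,\qquad dZ_t=cX_tdt+dW_t^2,\qquad a=a'>0,
\end{align}
where $Z=\Sigma^{-1/2}(Y-Y_0)$. Let $P_\lambda$ be the spectral projections of $A=(a^2+c'c)^{1/2}$, and put $\nu=\sum_\lambda(2\lambda)^{-1}cP_\lambda c'\,\delta_\lambda$. By Woodbury's identity, the spectral density $f$ of $dZ$ satisfies
\begin{align}
 \label{def-f}f(s)=I+c(a^2-s^2)^{-1}c',\qquad f(s)^{-1}=I-c(A^2-s^2)^{-1}c'=I-\psi_\nu(s).
\end{align}
Thus $\nu$ and the law of $Z$ determine each other, and $\deg\nu\le d_1$.

Conversely, let $\nu\in\cM$ have finite support $\{\lambda_j\}$ and satisfy $\psi_\nu(0)<I$. Write $2\lambda_j\nu(\{\lambda_j\})=c_jc_j'$ with $c_j$ of full column rank $r_j$, and put $c=(c_1,c_2,\dots)$ and $A=\operatorname{diag}(\lambda_jI_{r_j})$. Since $cA^{-2}c'<I$, we can set $a=(A^2-c'c)^{1/2}$. This system has measure $\nu$ and dimension $\deg\nu$. It is observable, because an eigenvector of $a$ annihilated by $c$ would be an eigenvector of $A$. Every observable system with measure $\nu$ has this form in an orthonormal eigenbasis of $A$. We attach this pair $(a,c)$ to $\nu$.

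Hence $\deg\nu$ is the least hidden dimension that can generate $Y$. Our parameter space is
\begin{align*}
 \Theta=\{\nu\in\cM:\deg\nu<\infty,\ \psi_\nu(0)\le(1-\rho^{-1})I\},\qquad \Theta(d)=\Theta\cap\cM(d).
\end{align*}
It is convex and contains systems of every dimension. The last constraint is the bound $f(0)\le\rho I$ on the signal-to-noise ratio. We call $\nu\in\Theta$ \emph{interior} if $f(0)<\rho I$ and $\nu$ is supported in $(\lambda_-,\lambda_+)$.

For an observable pair, the equation $a\gamma+\gamma a+\gamma c'c\gamma=I$ has maximal and minimal symmetric solutions $\gamma_\pm$, and the spectra of $\alpha_\pm=a+\gamma_\pm c'c$ lie in the open right and left half-planes, respectively \citep{Coppel}. We set
\begin{align*}
 k_\nu(u)=ce^{-\alpha_+u}\gamma_+c',\qquad N(s)=I+c\gamma_-(s-\alpha_-')^{-1}c'.
\end{align*}
The function $k_\nu$ is the kernel of the stationary filter for $cX$. By Lemma \ref{factor} below, its rates, the eigenvalues of $\alpha_+$, form the support of $\nu$. For $\nu=0$ we have $k_\nu=0$ and $N=I$.

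Asterisks mark the true values, which may depend on $n$. We make three assumptions.
\begin{description}
 \item[{[A1]}] $h=h_n\le1$, $T\to\infty$, and $nh^{3-\epsilon_0}\to0$ for some $\epsilon_0\in(0,1]$.
 \item[{[A2]}] The eigenvalues of $\Sigma^*$ lie in a known compact subinterval of $(0,\infty)$.
 \item[{[A3]}] $\nu^*\in\Theta$.
\end{description}
The sampling condition of \citet{Kurisaki} is the case $\epsilon_0=1$.

Let $\hat\Sigma$ be $T^{-1}\sum_i\Delta_iY\Delta_iY'$ with its eigenvalues truncated to the interval in [A2], and put $\hat Z=\hat\Sigma^{-1/2}Y$. In our coordinates, the quasi-likelihood $\bH_n^2$ of \citet{Kurisaki}, with the filter started at zero, is
\begin{align}
 \label{def-H}\bH_n(\nu)=\sum_{i=1}^n\Bigl\{\hat s_i(\nu)'\Delta_i\hat Z-\frac h2|\hat s_i(\nu)|^2\Bigr\},\qquad
 \hat s_i(\nu)=\sum_{j=1}^{i-1}k_\nu(t_i-t_j)\Delta_j\hat Z.
\end{align}
For $0\le d\le\infty$, let $\hat\nu_n(d)\in\Theta(d)$ be any estimator that attains $\sup_{\Theta(d)}\bH_n$ up to $1/n$. The likelihood ratio is
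\begin{align*}
 \LR_n(d,d+r)=2\Bigl\{\sup_{\Theta(d+r)}\bH_n-\sup_{\Theta(d)}\bH_n\Bigr\}.
\end{align*}
We measure the loss by the excess mean square error of the stationary filter,
\begin{align*}
 \ell(\nu^*,\nu)=E_{\nu^*}\Bigl|\int_{-\infty}^0\{k_\nu(-u)-k_{\nu^*}(-u)\}dZ_u\Bigr|^2 ,
\end{align*}
where $Z$ is extended to negative times. This is $-2\mathbb{Y}_2$ in the notation of \citet{Kurisaki}.

To describe the limits, let $\mathsf{B}$ be a standard Wiener process in the Euclidean space $(\bS,|\cdot|)$, and define, for $\zeta\in C(\Lambda;\bS)$,
\begin{align}
 \label{def-Q}\xi(\lambda)=\int_0^\infty e^{-\lambda u}d\mathsf{B}_u,\qquad
 Q_r(\zeta)=\sup_{m\in\cM(r)}\{2m[\zeta]-m[g_m]\}.
\end{align}
By Brownian scaling, the law of $(Q_r(\xi))_{r\le\infty}$ depends only on $d_2$ and $\lambda_+/\lambda_-$. All its moments are finite, by \eqref{Q-bound} below.

\begin{theorem}\label{main-1}
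Assume [A1] and [A2]. Let $\nu^\circ$ be an interior point of $\Theta$ of degree $d$, and let $X$, $c$ and $N$ belong to $\nu^\circ$.

(1) If $\nu^*=\nu^\circ$, then, jointly for $1\le r\le\infty$,
\begin{align*}
 \LR_n(d,d+r)\xrightarrow{d}Q_r(\xi).
\end{align*}

(2) More generally, let $\mu\in\cM$ have finite support in $(\lambda_-,\lambda_+)$. Suppose that the drift of $Z$ is $cX_t+T^{-1/4}S_t$, where $S$ is an independent centered stationary Gaussian process with covariance function $\int e^{-\lambda|u|}\mu(d\lambda)$. Then, jointly for $1\le r\le\infty$,
\begin{align*}
 \LR_n(d,d+r)\xrightarrow{d}Q_r(\xi+g_{N'\mu N}).
\end{align*}

(3) If $\nu^*=\nu^\circ$, then for $0\le r\le\infty$,
\begin{align*}
 T\ell(\nu^*,\hat\nu_n(d+r))\xrightarrow{d}\chi^2_{d(d_2+1)}+Q_r(\xi),
\end{align*}
where the two summands are independent.

In each case all moments converge.
\end{theorem}

\begin{corollary}\label{select}
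In the setting of Theorem \ref{main-1} (1), let $\hat d_n=\min\{j:\LR_n(j,\infty)\le\pi_n\}$. If $\pi_n\to\infty$, however slowly, and $\pi_n/T\to0$, then $P(\hat d_n=d)\to1$. If $\pi_n=\pi_0>0$ is a continuity point of the law of $Q_\infty(\xi)$, then $P(\hat d_n<d)\to0$ and $P(\hat d_n=d)\to P(Q_\infty(\xi)\le\pi_0)$.
\end{corollary}

Theorem \ref{main-1} (3) shows that, at a fixed interior point, not knowing the dimension adds
\begin{align*}
 \delta=E[Q_\infty(\xi)]
\end{align*}
to the normalized risk. The next theorem shows that the cost is no larger when rates collide, weights vanish, or the dimension grows with $n$.

\begin{theorem}\label{main-2}
Assume [A1]--[A3], and put
\begin{align*}
 \mathcal{R}_n(\nu^*)=\inf_{\nu\in\Theta}\{T\ell(\nu^*,\nu)+(d_2+1)\deg\nu\}.
\end{align*}
Then
\begin{align}
 \label{oracle}\lim_{n\to\infty}\ \sup_{\nu^*,\Sigma^*}\Bigl\{E\bigl[T\ell(\nu^*,\hat\nu_n(\infty))\bigr]-\mathcal{R}_n(\nu^*)\Bigr\}=\delta.
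\end{align}
Moreover, $\mathcal{R}_n(\nu^*)\le\min\{(d_2+1)\deg\nu^*,\,C\log T\}$, and $\delta\le C_0d_2^2\lceil\log_2(\lambda_+/\lambda_-)\rceil$ for an absolute constant $C_0$.
\end{theorem}

\begin{remark}\label{rem}
(1) We shall see that $\|N(\lambda)\|_{\rm op}\le1$. Thus Theorem \ref{main-1} (2) says that the system already present masks a weak signal $\mu$: the test has the power that it would have against $N'\mu N$ in white noise.

(2) The process $t\mapsto(2e^t)^{1/2}\xi(e^t)$ is a stationary Gaussian orthogonal ensemble with correlation $1/\cosh(t/2)$. The variable $Q_1(\xi)$ is the squared positive part of the maximum of its largest eigenvalue over $e^t\in\Lambda$. It diverges as $\lambda_+/\lambda_-\to\infty$, so the bounds on the rates are needed.

(3) All the results remain true if $\bH_n$ is replaced by
\begin{align*}
 \mathbb{L}_n(\nu)=\sum_{j<i}\int e^{-\lambda(t_i-t_j)}\Delta_i\hat Z'\nu(d\lambda)\Delta_j\hat Z
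 +\frac{T}{4\pi}\int\{\Tr\psi_\nu+\log\det(I-\psi_\nu)\}d\omega ,
\end{align*}
because the proofs use $\bH_n$ only through Proposition \ref{expansion}. The function $\mathbb{L}_n$ is concave on $\Theta$, so its maximization over all dimensions is a convex problem.

(4) Reversibility gives both the symmetry of $f$ and the positivity of $\nu$. If signed measures were allowed in \eqref{def-Q}, then $Q_\infty(\xi)$ would be infinite. We make no claim about non-reversible systems.
\end{remark}

\section{Proof of Theorem \ref{main-1}}\label{sec-proof-1}
We first expand $\bH_n$ uniformly in the dimension, and then compute the tangent cones. Assumptions [A1]--[A3] are in force. For $\nu\in\Theta$, put
\begin{align*}
 F_\pm(s)=I+c(s+a)^{-1}\gamma_\pm c',\quad\text{so that}\quad F_\pm(s)^{-1}=I-c(s+\alpha_\pm)^{-1}\gamma_\pm c'.
\end{align*}

\begin{lemma}\label{factor}
(1) $f(s)=F_\pm(s)F_\pm(-s)'$. The matrices $\alpha_\pm$ and $\pm A$ have the same characteristic polynomial, and $\det F_\pm(s)=\det(s\pm A)/\det(s+a)$.

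(2) $I\le f(\mathrm{i}\omega)\le\rho I$, $a\ge\rho^{-1/2}\lambda_-I$, $cc'\le\lambda_+^2I$ and $|\nu|_{\rm TV}\le C$.

(3) The measure $w(d\lambda)=F_+(\lambda)'\nu(d\lambda)$ satisfies $|w|_{\rm TV}\le C$, $F_+^{-1}=I-g_w$ and $k_\nu(u)=\int e^{-\lambda u}w(d\lambda)$.

(4) We have
\begin{align}
 \label{KL}\int_0^\infty|k_\nu-k_{\nu^*}|^2du\le\ell(\nu^*,\nu)=\frac1{2\pi}\int\{\Tr(f^*f^{-1})-d_2-\log\det(f^*f^{-1})\}d\omega .
\end{align}
\end{lemma}
\begin{proof}
(1) Write the Riccati equation as $\gamma(a-s)+(a+s)\gamma+\gamma c'c\gamma=I$. Multiplying by $c(a+s)^{-1}$ on the left and $(a-s)^{-1}c'$ on the right gives the factorization. Next, $\det F_\pm(s)=\det(s+\alpha_\pm)/\det(s+a)$ and $\det f(s)=\det(A^2-s^2)/\det(a^2-s^2)$. Hence $\det(\alpha_\pm^2-s^2)=\det(A^2-s^2)$, and the location of the spectrum of $\alpha_\pm$ gives the rest.

(2) By \eqref{def-f}, $I\le f(\mathrm{i}\omega)\le f(0)$. The constraint
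\begin{align*}
 cA^{-2}c'=\int\frac{2}{\lambda}\nu(d\lambda)\le(1-\rho^{-1})I
\end{align*}
bounds $cc'$ and $\nu$. It also gives $a^2=A^2-c'c\ge\rho^{-1}A^2$.

(3) The rational function $F_+(s)^{-1}=F_+(-s)'\{I-\psi_\nu(s)\}$ equals $I$ at infinity. Its poles lie in the left half-plane, where $F_+(-s)$ is holomorphic. They are therefore simple, with residue $-F_+(\lambda)'\nu(\{\lambda\})$ at $-\lambda$. This gives $F_+^{-1}=I-g_w$, and $I-F_+^{-1}$ is the Laplace transform of $k_\nu$. By the maximum principle, $\|F_+(\lambda)\|_{\rm op}\le\rho^{1/2}$.

(4) We have $\ell=(2\pi)^{-1}\int|(g_{w^*}-g_w)F_+^*|^2d\omega$, so the inequality follows from $f^*\ge I$. The function $e=(g_{w^*}-g_w)F_+^*=F_+^{-1}F_+^*-I$ is rational, vanishes at infinity and has its poles in the left half-plane. Thus
\begin{align*}
 \frac1{2\pi}\int2\operatorname{Re}\Tr e\,d\omega=\lim_{s\to\infty}s\Tr e(s)=\Tr(c^*\gamma_+^*{c^*}')-\Tr(c\gamma_+c').
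\end{align*}
By (1), $\Tr(c\gamma_+c')=\Tr(A-a)=(2\pi)^{-1}\int\log\det f\,d\omega$. It remains to integrate $|e|^2=\Tr(f^*f^{-1})-d_2-2\operatorname{Re}\Tr e$.
\end{proof}

Let $\cH$ be the Hardy space of Laplace transforms $g$ of functions $\check g\in L^2(\mathbb{R}_+;\bS)$. Put $\psi_g(s)=g(s)+g(-s)$ on the imaginary axis. Each $\nu\in\Theta$ defines the inner product
\begin{align*}
 \langle g_1,g_2\rangle_\nu=\frac1{4\pi}\int\Tr(f\psi_{g_1}f\psi_{g_2})d\omega .
\end{align*}
For $\nu=0$ this is the inner product of $\check g_1$ and $\check g_2$ in $L^2$. For $g\in\cH$ and $\bS$-valued measures $v$, we have
\begin{align}
 \label{reproduce}\|g\|_0\le\|g\|_\nu\le\rho\|g\|_0,\qquad\langle g,g_v\rangle_0=v[g].
\end{align}
Since the product of two positive semidefinite matrices has nonnegative trace, every $m\in\cM$ satisfies
\begin{align}
 \label{mass}\|g_m\|_0^2=m[g_m]=\iint\frac{\Tr\{m(d\lambda_1)m(d\lambda_2)\}}{\lambda_1+\lambda_2}\ge\frac{\{\Tr m(\Lambda)\}^2}{2\lambda_+d_2}.
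\end{align}
Consequently
\begin{align}
 \label{Q-bound}0\le Q_r(\zeta)\le2\lambda_+d_2\sup_\Lambda\|\zeta\|_{\rm op}^2 .
\end{align}
Being convex and locally bounded, $Q_r$ is continuous on $C(\Lambda;\bS)$.

\begin{lemma}\label{loss}
For $\nu\in\Theta$, $x=g_\nu-g_{\nu^*}$ and $g\in\cH$,
\begin{gather*}
 C^{-1}\|x\|_0^2\le\ell(\nu^*,\nu)\le C\|x\|_0^2,\qquad\bigl|\ell(\nu^*,\nu)-\|x\|_{\nu^*}^2\bigr|\le C\|x\|_0^{5/2},\\
 \bigl|\|g\|_\nu^2-\|g\|_{\nu^*}^2\bigr|\le C\|x\|_0^{1/2}\|g\|_0^2 .
\end{gather*}
\end{lemma}
\begin{proof}
Let $1+e_j(\omega)\in[\rho^{-1},\rho]$ be the eigenvalues of $f^*f^{-1}=I-f^*\psi_x$. Then
\begin{align*}
 \ell(\nu^*,\nu)=\frac1{2\pi}\int\sum_j\{e_j-\log(1+e_j)\}d\omega,\qquad\|x\|_{\nu^*}^2=\frac1{4\pi}\int\sum_je_j^2\,d\omega .
\end{align*}
Since $|\nu-\nu^*|_{\rm TV}\le C$, we have $\sup_\omega|\psi_x|^2\le2\|\psi_x\|_{L^2}\|\partial_\omega\psi_x\|_{L^2}\le C\|x\|_0$. The assertions follow from Taylor's formula and $f-f^*=f\psi_xf^*$.
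\end{proof}

\begin{lemma}\label{interpolation}
For every $\beta\in(0,1)$ there is a closed disc $\mathcal{D}\supset\Lambda$ in $\{\operatorname{Re}s>0\}$ with the following property. If $\varphi$ is holomorphic on $\{\operatorname{Re}s>0\}$ and $v$ is a matrix-valued measure on $\Lambda$, then
\begin{align*}
 \Bigl|\int\varphi\,dv\Bigr|\le C_\beta\sup_{\mathcal{D}}|\varphi|\ \|\check g_v\|_{L^2}^\beta\,|v|_{\rm TV}^{1-\beta},\qquad\text{where }\check g_v(u)=\int e^{-\lambda u}v(d\lambda).
\end{align*}
\end{lemma}
\begin{proof}
Let $z(s)=(s-1)/(s+1)$ and $\vartheta=\max_\Lambda|z|<1$. The functions $\phi_j(s)=\sqrt2z(s)^j/(s+1)$ are Laplace transforms of unit vectors of $L^2(\mathbb{R}_+)$. Hence $|\int\phi_jdv|$ is at most $\|\check g_v\|_{L^2}$. It is also at most $\sqrt2\vartheta^j|v|_{\rm TV}$. Choose $\tau\in(\vartheta^{1-\beta},1)$ and $\mathcal{D}=\{|z|\le\tau\}$. Taylor expansion in $z$ gives $\varphi=\sum_j\varphi_j\phi_j$ with $|\varphi_j|\le C_\beta\tau^{-j}\sup_{\mathcal{D}}|\varphi|$. Take the weighted geometric mean of the two bounds and sum over $j$.
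\end{proof}

For a smooth matrix kernel $\check g$, put
\begin{align*}
 \mathcal{Q}(g)=\int_0^T\Bigl(\int_0^t\check g(t-u)dZ_u\Bigr)'dZ_t,\qquad\bG_n(g)=T^{-1/2}\{\mathcal{Q}(g)-E\mathcal{Q}(g)\}.
\end{align*}
Two integrations by parts express $\mathcal{Q}(g)$ through the path of $Z$ and the matrix $\int_0^TZdZ'$. We use this version. It is pathwise linear and continuous in $\check g\in C^2[0,T]$, so it commutes with differentiation in a parameter.

\begin{lemma}\label{score}
Let $g,g_n\in\cH$ be rational.

(1) $\|\bG_n(g)\|_{L^2}\le(1+CT^{-1/2})\|g\|_{\nu^*}$ and $\|\bG_n(g)\|_{L^p}\le C_p\|g\|_0$.

(2) For fixed $g$, $\operatorname{Var}\bG_n(g)-\|g\|_{\nu^*}^2\to0$ uniformly in $\nu^*$.

(3) If $\|g_n\|_0+\sup_\omega|g_n(\mathrm{i}\omega)|$ is bounded, then all cumulants of $\bG_n(g_n)$ of order at least three tend to zero.
\end{lemma}
\begin{proof}
Realize $X$ with a two-sided Wiener process. Then $dZ$ is the image of the white noise $(dW^1,dW^2)$ under the convolution operator $\cF$ with symbol $(c^*(s+a^*)^{-1},I)$. By Lemma \ref{factor} (2), its kernel is a matrix measure with
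\begin{align}
 \label{F-moment}\int(1+|u|)\|\cF(du)\|_{\rm op}\le C.
\end{align}
Let $\Psi$ be convolution with $\check g(|u|)$, let $P$ be multiplication by $1_{[0,T]}$, and write $\dagger$ for adjoints. The variable $2T^{1/2}\bG_n(g)$ is the double Wiener-It\^o integral of the kernel of $\mathcal{K}=\cF^\dagger P\Psi P\cF$. It therefore has the law of $\sum_j\kappa_j(\varepsilon_j^2-1)$, where the $\kappa_j$ are the eigenvalues of $\mathcal{K}$ and the $\varepsilon_j$ are independent standard normal variables. In particular, $\operatorname{Var}\bG_n(g)=\|\mathcal{K}\|_{\rm HS}^2/(2T)$.

The commutator of $P$ with the shift by $u$ is that shift composed with multiplication by a function bounded by one and supported on a set of measure at most $2|u|$. Hence \eqref{F-moment} gives $\|\Psi(P\cF-\cF P)\|_{\rm HS}\le C\|g\|_0$, and so
\begin{align*}
 \|\mathcal{K}-P\cF^\dagger\Psi\cF P\|_{\rm HS}\le C\|g\|_0 .
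\end{align*}
The operator $\cF^\dagger\Psi\cF$ is convolution with a function $\phi$. Since $\cF\cF^\dagger$ has symbol $f^*$, we have
\begin{align*}
 \int|\phi|^2du=2\|g\|_{\nu^*}^2,\qquad\|P\cF^\dagger\Psi\cF P\|_{\rm HS}^2=\int(T-|u|)_+|\phi(u)|^2du .
\end{align*}
This proves the $L^2$ bound. The $L^p$ bound follows by hypercontractivity. By \eqref{F-moment} and Minkowski's inequality, $\int|u||\phi|^2du\le C\int_0^\infty(1+u)|\check g|^2du$, which proves (2). Finally, (3) follows from $\max_j|\kappa_j|\le\rho\sup_\omega|\psi_{g_n}|$ and $\sum_j\kappa_j^2=O(T)$.
\end{proof}

\begin{proposition}\label{expansion}
There are $\epsilon>0$ and random variables $R_n$ with $\|R_n\|_{L^p}\le C_p$ for all $p$, such that for every $\nu\in\Theta$, with $x=T^{1/2}(g_\nu-g_{\nu^*})$,
\begin{align*}
 \bigl|2\{\bH_n(\nu)-\bH_n(\nu^*)\}-2\bG_n(x)+T\ell(\nu^*,\nu)\bigr|\le T^{-\epsilon}R_n(1+\|x\|_0).
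\end{align*}
The same holds for $\mathbb{L}_n$.
\end{proposition}
\begin{proof}
Let $\lambda,\lambda_1,\lambda_2$ range over a compact subset of $\{\operatorname{Re}s>0\}$. Put
\begin{gather*}
 U_t(\lambda)=\int_0^te^{-\lambda(t-u)}dZ_u,\qquad V(\lambda)=\int_0^TU_t(\lambda)dZ_t',\\
 B(\lambda_1,\lambda_2)=\int_0^TU_t(\lambda_1)U_t(\lambda_2)'dt .
\end{gather*}
Define $\bar V$ and $\bar B$ in the same way from $\bar U_t=\sum_{j<i}e^{-\lambda(t_i-t_j)}\Delta_jZ$, $t\in[t_{i-1},t_i)$. With $\Pi=\hat\Sigma^{-1/2}{\Sigma^*}^{1/2}$, put $\hat V=\Pi\bar V\Pi'$ and $\hat B=\Pi\bar B\Pi'$. By Lemma \ref{factor} (3),
\begin{align*}
 \bH_n(\nu)=w[\hat V]-\frac12w^{\otimes2}[\hat B],\qquad w^{\otimes2}[B]=\iint\Tr\{w(d\lambda_1)B(\lambda_1,\lambda_2)w(d\lambda_2)'\}.
\end{align*}

We first bound the discretization error. Since $f^*\le\rho I$, we have $\|\int\phi\,dZ\|_{L^p}\le C_p\|\phi\|_{L^2}$ for deterministic $\phi$. It follows that $U_t$ and $\bar U_t$ are bounded in $L^p$, as is $c^*X_t$, and that
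\begin{align*}
 \|U_t-\bar U_t-\tilde W_t\|_{L^p}\le C_ph,\qquad\tilde W_t=W^2_t-W^2_{t_{i-1}}\quad(t_{i-1}\le t<t_i).
\end{align*}
Thus $\int(U-\bar U)(dW^2)'$ is $O((Th)^{1/2})$ in $L^p$. Consider the filtration generated by $W^2$ and the whole path of $X$. For this filtration, $\int\tilde W_t(c^*X_t)'dt$ and $\int\tilde W_t\bar U_t'dt$ are sums of $n$ martingale differences of size $h^{3/2}$, so they are $O(T^{1/2}h)$. All other terms of $V-\bar V$ and $B-\bar B$ are $O(Th)$.

The same martingale argument, applied to $\sum_i\Delta_iZ\Delta_iZ'$, gives $\|\Pi-I\|_{L^p}\le C_p(n^{-1/2}+h)$ by [A2]. Also, $\bar V$ and $\bar B$ are $O(T)$, and $Tn^{-1/2}=(Th)^{1/2}$. By It\^o's formula,
\begin{align*}
 B=B_0-\frac{U_T(\lambda_1)U_T(\lambda_2)'}{\lambda_1+\lambda_2},\qquad B_0=\frac{V(\lambda_1)+V(\lambda_2)'+TI}{\lambda_1+\lambda_2}.
\end{align*}
Let $\Gamma\in\cH$ be the Laplace transform of the covariance $\check\Gamma(u)=c^*(2a^*)^{-1}e^{-a^*u}{c^*}'$. Then $EV(\lambda)=\int_0^T(T-u)e^{-\lambda u}\check\Gamma(u)du$. Altogether,
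\begin{align}
 \label{errors}\|\hat V-V\|_{L^p}+\|\hat B-B_0\|_{L^p}+|EV-T\Gamma|\le C_p(1+Th).
\end{align}
These three differences are holomorphic in their arguments. By Cauchy's formula on a larger disc, \eqref{errors} also holds for their suprema over any closed disc in the right half-plane.

We now compute the main term. Put $\Phi(\nu)=\frac12\int_0^\infty|k_\nu|^2du=\frac12\ell(0,\nu)$. Lemma \ref{factor} (3) gives $\{I-g_w(\lambda)\}'w(d\lambda)=\nu(d\lambda)$, and hence
\begin{align*}
 w[V]-\frac12w^{\otimes2}[B_0]=\int\Tr\bigl[\{I-g_w(\lambda)\}'w(d\lambda)V(\lambda)\bigr]-T\Phi(\nu)=\nu[V]-T\Phi(\nu).
\end{align*}
Here $\nu[V]=\mathcal{Q}(g_\nu)$. Since $f^*=I+\psi_\Gamma$, formulas \eqref{KL} and \eqref{reproduce} give
\begin{align*}
 \frac12\ell(\nu^*,\nu)=\Phi(\nu)-\Phi(\nu^*)-(\nu-\nu^*)[\Gamma].
\end{align*}
The expression to be bounded is therefore
\begin{align*}
 2(w-w^*)[\hat V-V]-(w^{\otimes2}-{w^*}^{\otimes2})[\hat B-B_0]+2(\nu-\nu^*)[EV-T\Gamma].
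\end{align*}
Apply Lemma \ref{interpolation} to $v=w-w^*$ and $v=\nu-\nu^*$, one variable at a time in the middle term. By Lemmas \ref{factor} and \ref{loss}, both measures satisfy $|v|_{\rm TV}\le C$ and $\|\check g_v\|_{L^2}\le CT^{-1/2}\|x\|_0$. We obtain the bound $R_n(1+Th)T^{-\beta/2}\|x\|_0^\beta$. By [A1], $Th\le CT^{(1-\epsilon_0)/(2-\epsilon_0)}$. This exponent is less than $1/2$, so it suffices to take $\beta$ close to one.

For $\mathbb{L}_n(\nu)=\nu[\hat V]-T\Phi(\nu)$, the first two error terms are replaced by $2(\nu-\nu^*)[\hat V-V]$, which is bounded in the same way.
\end{proof}

We turn to the geometry. Fix any $\nu^\circ\in\Theta$, of degree $d$, and write $\langle\cdot,\cdot\rangle_\circ$ for its inner product. In the next two statements $f$, $a$, $c$, $N$ and $M=F_-$ belong to $\nu^\circ$. Note that $N(s)=\{M(-s)'\}^{-1}$. Because the spectrum of $\alpha_-$ lies in the left half-plane, \emph{both} $M$ and $N$ are bounded and holomorphic on the right half-plane. This is the reason for using $\gamma_-$. By Lemma \ref{factor} (1),
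\begin{align}
 \label{MN}fN=M,\qquad N(s)N(-s)'=f(s)^{-1},\qquad M(s)'N(-s)=I .
\end{align}
In particular, $\|N\|_{\rm op}\le1$ on the closed right half-plane.

Write $\nu^\circ=\sum_ju_ju_j'\delta_{\lambda_j}$ with distinct $\lambda_j$ and with $u_j$ of full column rank $r_j$. Let $\cT$ be the space of functions
\begin{align}
 \label{def-T}y(s)=\sum_j\Bigl\{\frac{u_jv_j'+v_ju_j'}{s+\lambda_j}+\frac{u_jS_ju_j'}{(s+\lambda_j)^2}\Bigr\},
\end{align}
where $v_j$ is a $d_2\times r_j$ matrix and $S_j$ is a symmetric $r_j\times r_j$ matrix. Its dimension is
\begin{align}
 \label{count}\sum_j\Bigl\{r_jd_2-\frac{r_j(r_j-1)}2+\frac{r_j(r_j+1)}2\Bigr\}=d(d_2+1).
\end{align}

\begin{proposition}\label{isometry}
The map $\cJ g=NgN'$ is an isometry from $(\cH,\|\cdot\|_0)$ onto the orthogonal complement of $\cT$ in $(\cH,\|\cdot\|_\circ)$. Its adjoint satisfies $\cJ^\dagger g_m=g_{M'mM}$ for $m\in\cM$.
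\end{proposition}
\begin{proof}
The function $f$ is symmetric and even. So \eqref{MN} gives $f\psi_{\cJ g}f=\psi_{MgM'}$, that is,
\begin{align}
 \label{adjoint}\langle\cJ g,x\rangle_\circ=\langle MgM',x\rangle_0\qquad(g,x\in\cH).
\end{align}
Taking $x=\cJ g$ and using the last identity in \eqref{MN}, we get
\begin{align*}
 \|\cJ g\|_\circ^2=\frac1{2\pi}\int\Tr\{M(s)g(s)M(s)'N(-s)g(-s)N(-s)'\}d\omega=\|g\|_0^2 .
\end{align*}
Taking $x=g_m$ and using \eqref{reproduce} gives the formula for the adjoint.

The function $f^{-1}$ has a simple pole at $\lambda_j$ with residue $u_ju_j'$, whereas $f^{-1}M=N$ is holomorphic there. Hence
\begin{align}
 \label{zero}M(\lambda_j)'u_j=0 .
\end{align}
For $y$ as in \eqref{def-T} and $G=MgM'$, it follows that
\begin{align*}
 \langle\cJ g,y\rangle_\circ=\sum_j\bigl[2\Tr\{v_j'G(\lambda_j)u_j\}-\Tr\{S_ju_j'\,\partial_sG(\lambda_j)u_j\}\bigr]=0 .
\end{align*}

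It remains to show that the range of $\cJ$ has codimension at most $d(d_2+1)$. A function $x\in\cH$ lies in the range as soon as $M(-s)'x(s)M(-s)$ has no pole in the right half-plane. Let $a_l$ and $\tilde P_l$ be the distinct eigenvalues and the spectral projections of $a$. The poles of $M(-s)=I+c(a-s)^{-1}\gamma_-c'$ are simple and lie at the $a_l$. So it is enough that
\begin{align*}
 x(a_l)c\tilde P_l=0,\qquad\tilde P_lc'\,\partial_sx(a_l)\,c\tilde P_l=0\qquad\text{for all }l.
\end{align*}
Since $x$ is symmetric, the count in \eqref{count}, with $\operatorname{rank}(c\tilde P_l)$ in place of $r_j$, shows that these are at most $d(d_2+1)$ linear conditions.
\end{proof}

Define the cones and the local parameter sets
\begin{gather*}
 \cC_r=\cT\oplus\{\cJ g_m:m\in\cM(r)\},\\
 x(\nu)=T^{1/2}(g_\nu-g_{\nu^\circ}),\qquad\cX_{n,r}=\{x(\nu):\nu\in\Theta(d+r)\}.
\end{gather*}
By Proposition \ref{isometry} and \eqref{zero}, $\cJ^\dagger x(\nu)=T^{1/2}g_{M'\nu M}$. The measure $M'\nu M$ is positive semidefinite, so
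\begin{align}
 \label{inclusion}x(\nu)\in\cC_\infty\qquad\text{for every }\nu\in\Theta .
\end{align}

\begin{lemma}\label{cones}
Let $\nu^\circ$ be a fixed interior point, and let $0\le r\le\infty$.

(1) Every bounded sequence $x_n\in\cX_{n,r}$ has a subsequence that converges to a point of $\cC_r$.

(2) Every point of $\cC_r$ is the limit of a sequence $x_n\in\cX_{n,r}$.
\end{lemma}
\begin{proof}
(1) Write $x_n=x(\nu_n)=y_n+\cJ g_{m_n}$ with $y_n\in\cT$. By \eqref{mass}, along a subsequence $y_n\to y$ and $m_n\to m\in\cM$ weakly. Then $x_n\to x=y+\cJ g_m$. We must show that $\deg m\le r$ when $r<\infty$.

Let $\mathcal{P}$ be the space of real rational $d_2$-vectors that vanish at infinity and have their poles in the open left half-plane. For $g\in\cH$, define the quadratic form $\Xi_g(p)=\langle pp',g\rangle_0$ on $\mathcal{P}$. For $v\in\cM$ we have $\Xi_{g_v}(p)=\int p(\lambda)'v(d\lambda)p(\lambda)$. This form has rank $\deg v$, because $\mathcal{P}$ is dense in $C(\Lambda;\mathbb{R}^{d_2})$. By \eqref{adjoint}, $\Xi_x(Mp)=\Xi_{g_m}(p)$.

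Suppose that $\deg m>r$. Choose subspaces $\mathcal{P}_0$ and $\mathcal{P}_1$, of dimensions $d$ and $r+1$, on which $\Xi_{g_{\nu^\circ}}$ and $\Xi_{g_m}$, respectively, are positive definite. For $(p_0,p_1)\in\mathcal{P}_0\times\mathcal{P}_1$, formula \eqref{zero} gives
\begin{align*}
 \Xi_{g_{\nu_n}}(p_0+T^{1/4}Mp_1)&=\Xi_{g_{\nu^\circ}}(p_0)+\Xi_{x_n}(T^{-1/4}p_0+Mp_1)\\
 &\to\Xi_{g_{\nu^\circ}}(p_0)+\Xi_{g_m}(p_1).
\end{align*}
The limit is positive definite. Hence $\deg\nu_n\ge d+r+1$ for large $n$, a contradiction.

(2) Take $y$ as in \eqref{def-T} and a finitely supported $m\in\cM(r)$. For small $t>0$, the function
\begin{align*}
 \sum_j(u_j+tv_j)(s+\lambda_j-tS_j)^{-1}(u_j+tv_j)'+tg_m(s)
\end{align*}
equals $g_\nu$ for some $\nu\in\Theta(d+r)$, because $\nu^\circ$ is interior. Its derivative in $\cH$ at $t=0$ is $y+g_m$. Taking $t=T^{-1/2}$, we see that the set of limits contains $\cT+g_m=\cT+\cJ g_{M'mM}$.

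By Lemma \ref{factor} (1), $M(\lambda)$ is invertible for $\lambda\in\Lambda\setminus\{\lambda_j\}$. So $M'mM$ can be any finitely supported element of $\cM(r)$ with no atom at the $\lambda_j$. Such measures are weakly dense in $\cM(r)$, and the set of limits is closed.
\end{proof}

For the next lemma we allow $\nu^\circ$ to depend on $n$, subject to
\begin{align}
 \label{def-L}L_n:=1+T\ell(\nu^*,\nu^\circ)+\deg\nu^\circ\le C\log T .
\end{align}
Identify $(\cT,\|\cdot\|_\circ)$ with $\mathbb{R}^{d(d_2+1)}$ by an orthonormal basis. Define a random vector $z_n$ and an $\bS$-valued process $\zeta_n$ on $\Lambda$ by
\begin{align*}
 z_n'y=\bG_n(y)\quad(y\in\cT),\qquad\Tr\{\zeta_n(\lambda)S\}=\bG_n(\cJ g_{S\delta_\lambda})\quad(S\in\bS).
\end{align*}
Since $\cJ$ is an isometry, Lemma \ref{score} (1) bounds $\zeta_n(\lambda)$ and $\partial_\lambda\zeta_n(\lambda)$ in $L^p$, uniformly in $\lambda$ and $\nu^\circ$. By the Sobolev embedding, $\zeta_n$ is tight in $C(\Lambda;\bS)$ and $\sup_\Lambda|\zeta_n|$ is bounded in every $L^p$. Put
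\begin{align*}
 D_n=|z_n|^2+Q_\infty(\zeta_n),\qquad\text{so that}\quad\|D_n\|_{L^p}\le C_pL_n .
\end{align*}
If $x=y+\cJ g_m$ with $m\in\cM$ finitely supported, then $\bG_n(x)=z_n'y+m[\zeta_n]$, and hence $2\bG_n(x)-\|x\|_\circ^2\le D_n$. By \eqref{inclusion} and homogeneity,
\begin{align}
 \label{cone-bound}\bG_n(x(\nu))\le D_n^{1/2}\|x(\nu)\|_\circ\qquad(\nu\in\Theta).
\end{align}
Finally, put $x^*=x(\nu^*)$ and
\begin{align*}
 \bZ_n(\nu)=2\{\bH_n(\nu)-\bH_n(\nu^\circ)\},\qquad q_n(x)=2\bG_n(x)+\|x^*\|_\circ^2-\|x-x^*\|_\circ^2 .
\end{align*}

\begin{lemma}\label{local}
Assume \eqref{def-L}. There are constants $c_0,\epsilon_1>0$ and nonnegative random variables with $\|K_n\|_{L^p}\le C_pL_n$ and $\|\eta_n\|_{L^p}\le C_pT^{-\epsilon_1}$, such that the following hold for all $\nu\in\Theta$ and $x=x(\nu)$.

(1) $\max\{\bZ_n(\nu),q_n(x)\}\le K_n-c_0\|x\|_\circ^2$.

(2) If $c_0\|x\|_\circ^2\le K_n+2$, then $|\bZ_n(\nu)-q_n(x)|+\bigl|T\ell(\nu^*,\nu)-\|x-x^*\|_\circ^2\bigr|\le\eta_n$.
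\end{lemma}
\begin{proof}
Proposition \ref{expansion}, applied to $\nu$ and to $\nu^\circ$, gives
\begin{align*}
 |\bZ_n(\nu)-2\bG_n(x)+T\ell(\nu^*,\nu)-T\ell(\nu^*,\nu^\circ)|\le CT^{-\epsilon}R_n(1+\|x\|_\circ+\|x^*\|_\circ).
\end{align*}
By Lemma \ref{loss}, $\|x^*\|_\circ^2\le CL_n$ and $T\ell(\nu^*,\nu)\ge C^{-1}\|x-x^*\|_\circ^2$. Together with \eqref{cone-bound}, this proves (1) with $K_n=C(D_n+L_n+R_n^2)$. Lemma \ref{loss} also gives
\begin{align*}
 \bigl|T\ell(\nu^*,\nu)-\|x-x^*\|_\circ^2\bigr|\le CT^{-1/4}(\|x\|_\circ+\|x^*\|_\circ)^{5/2}.
\end{align*}
Using this for $\nu$ and $\nu^\circ$, we obtain (2) for any $\epsilon_1<\min(\epsilon,1/4)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main-1}]
We work in the setting of (2), which contains (1) and (3) as the case $\mu=0$. The process $S$ is the drift of a system of the form \eqref{normal} whose matrix $a$ has spectrum $\operatorname{supp}\mu$. So the data come from a block diagonal system with $f^*=f^\circ+T^{-1/2}\psi_\mu$. The eigenvalues of its matrix $A$ converge to points of $\operatorname{supp}\nu^\circ\cup\operatorname{supp}\mu$, and $f^*(0)\to f^\circ(0)<\rho I$. Hence [A3] holds for large $n$.

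We have $\psi_{x^*}=(f^\circ)^{-1}\psi_\mu(f^*)^{-1}$. Therefore $x^*$ converges in $\cH$ to the element $x_\mu$ determined by $\langle x_\mu,\cdot\rangle_\circ=\langle g_\mu,\cdot\rangle_0$, and $L_n$ is bounded. Moreover $\langle x_\mu,\cJ g\rangle_\circ=\mu[NgN']$, which means that
\begin{align*}
 \cJ^\dagger x_\mu=g_{N'\mu N}.
\end{align*}

For $x=y+\cJ g_m\in\cC_\infty$, $z\in\cT$ and $\zeta\in C(\Lambda;\bS)$, put
\begin{align*}
 q(x;z,\zeta)=2z'y-|y|^2+2m[\zeta]-m[g_m].
\end{align*}
This function is jointly continuous, since by \eqref{mass} convergence of $g_m$ implies weak convergence of $m$. We have $q_n(x)=q(x;\tilde z_n,\tilde\zeta_n)$, where $\tilde z_n$ is $z_n$ plus the projection of $x^*$ on $\cT$, and $\tilde\zeta_n=\zeta_n+\cJ^\dagger x^*$. By Lemmas \ref{loss} and \ref{score}, Proposition \ref{isometry} and tightness,
\begin{align*}
 (\tilde z_n,\tilde\zeta_n)\xrightarrow{d}(z_\infty+z_\mu,\ \xi+g_{N'\mu N}).
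\end{align*}
Here $z_\infty$ is standard normal and independent of $\xi$, and $z_\mu$ is the projection of $x_\mu$ on $\cT$.

Consider a deterministic sequence $(z^n,\zeta^n)\to(z,\zeta)$, and points $x_n$ that maximize $q(\cdot\,;z^n,\zeta^n)$ over $\cX_{n,r}$ up to $o(1)$. They are bounded, because $0\in\cX_{n,r}$. By Lemma \ref{cones}, every subsequence has a further subsequence converging to a maximizer $x$ of $q(\cdot\,;z,\zeta)$ over $\cC_r$. Since $\cC_r$ is a cone, differentiation along the ray through $x$ gives $q(x;z,\zeta)=\|x\|_\circ^2$. Hence
\begin{align}
 \label{det-limit}\lim_n\ \sup_{\cX_{n,r}}q(\cdot\,;z^n,\zeta^n)=\lim_n\|x_n\|_\circ^2=|z|^2+Q_r(\zeta).
\end{align}

By Lemma \ref{local}, $\sup_{\Theta(d+r)}\bZ_n$ and $\sup_{\cX_{n,r}}q_n$ differ by at most $\eta_n$. Also, $\hat x=x(\hat\nu_n(d+r))$ satisfies $c_0\|\hat x\|_\circ^2\le K_n+2$ and maximizes $q_n$ over $\cX_{n,r}$ up to $2\eta_n+2/n$. Apply \eqref{det-limit}, which holds for every choice of approximate maximizers, along a Skorokhod representation of $(\tilde z_n,\tilde\zeta_n,\eta_n)$. We obtain, jointly in $r$,
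\begin{align*}
 \sup_{\Theta(d+r)}\bZ_n\xrightarrow{d}|z_\infty+z_\mu|^2+Q_r(\xi+g_{N'\mu N}),\qquad
 \|\hat x\|_\circ^2-\sup_{\Theta(d+r)}\bZ_n\xrightarrow{P}0 .
\end{align*}
Subtracting the case $r=0$, where $Q_0=0$, proves (1) and (2). If $\mu=0$, then $x^*=0$, and Lemma \ref{local} (2) gives (3). All the variables concerned lie between $0$ and $C(K_n+1)$, which is bounded in every $L^p$. Hence the moments converge.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{select}]
If $g_\nu$ is close enough to $g_{\nu^\circ}$, then $\Xi_{g_\nu}$ is positive definite on the space $\mathcal{P}_0$ in the proof of Lemma \ref{cones}, so $\deg\nu\ge d$. By Lemma \ref{local} (1), there is therefore $c_1>0$, depending on $\nu^\circ$, such that $\LR_n(j,\infty)\ge c_1T-K_n$ for all $j<d$. Thus $P(\hat d_n<d)\to0$, and the rest follows from Theorem \ref{main-1} (1).
\end{proof}

\section{Proof of Theorem \ref{main-2}}\label{sec-proof-2}
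Proposition \ref{isometry} holds at every point of $\Theta$, with no separation condition. We shall apply it at a near minimizer of the expression that defines $\mathcal{R}_n$. The first lemma shows that this point satisfies \eqref{def-L}.

\begin{lemma}\label{quadrature}
$\mathcal{R}_n(\nu^*)\le C\log T$.
\end{lemma}
\begin{proof}
Write $\nu^*$ as a finite sum of atoms of rank one, and let $l\ge1$. By Carath\'eodory's theorem for cones, we can reweight these atoms to obtain $\nu\in\cM$ with $\deg\nu\le(l+1)d_2(d_2+1)/2$ and
\begin{align*}
 \int\lambda^j\nu(d\lambda)=\int\lambda^j\nu^*(d\lambda)\qquad(-1\le j\le l-1).
\end{align*}
The case $j=-1$ shows that $\nu\in\Theta$. Let $\bar\lambda$ be the midpoint of $\Lambda$. Expanding $(s+\lambda)^{-1}$ in powers of $\lambda-\bar\lambda$, we find
\begin{align*}
 g_\nu(s)-g_{\nu^*}(s)=\int\Bigl(\frac{\bar\lambda-\lambda}{s+\bar\lambda}\Bigr)^l\,\frac{(\nu-\nu^*)(d\lambda)}{s+\lambda}.
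\end{align*}
By Lemma \ref{loss}, $\ell(\nu^*,\nu)\le C\{(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)\}^{2l}$. Take $l$ to be a large multiple of $\log T$.
\end{proof}

\begin{lemma}\label{mean-D}
For any sequences $\nu^*$ and $\nu^\circ$ satisfying \eqref{def-L},
\begin{align*}
 E[D_n]\le(d_2+1)\deg\nu^\circ+\delta+o(1).
\end{align*}
\end{lemma}
\begin{proof}
By Lemmas \ref{loss} and \ref{score} (1), every rational $g\in\cH$ satisfies
\begin{align}
 \label{var}\operatorname{Var}\bG_n(g)\le\{1+C(T^{-1}\log T)^{1/4}\}\|g\|_\circ^2 .
\end{align}
Since $\deg\nu^\circ\le C\log T$, this gives $E|z_n|^2\le(d_2+1)\deg\nu^\circ+o(1)$.

Consider a subsequence along which $\zeta_n$ converges in law to some $\zeta$. By \eqref{Q-bound} and the moment bounds for $\zeta_n$, we have $EQ_\infty(\zeta_n)\to EQ_\infty(\zeta)$. Let $v$ be a finitely supported $\bS$-valued measure on $\Lambda$, so that $v[\zeta_n]=\bG_n(\cJ g_v)$. Since $\|N\|_{\rm op}\le1$, Lemma \ref{score} (3) applies, and $v[\zeta]$ is centered Gaussian. By \eqref{var} and Proposition \ref{isometry},
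\begin{align*}
 \operatorname{Var}v[\zeta]\le\|g_v\|_0^2=\operatorname{Var}v[\xi].
\end{align*}
Hence, for finitely supported $m_1,\dots,m_l\in\cM$, the vector $(m_j[\xi])_j$ has the law of $(m_j[\zeta])_j$ plus an independent centered Gaussian vector. Jensen's inequality gives
\begin{align*}
 E\max_{j\le l}\{2m_j[\zeta]-m_j[g_{m_j}]\}\le EQ_\infty(\xi)=\delta .
\end{align*}
Let $(m_j)$ be weakly dense in $\cM$, with $m_1=0$, and let $l\to\infty$. By monotone convergence, $EQ_\infty(\zeta)\le\delta$. Since $\zeta_n$ is tight, $\limsup_nEQ_\infty(\zeta_n)\le\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main-2}]
Take any sequence of true values, and choose $\nu^\circ$ that attains $\mathcal{R}_n(\nu^*)$ up to $1/n$. By Lemma \ref{quadrature}, \eqref{def-L} holds. Put $\hat\nu=\hat\nu_n(\infty)$, $\hat x=x(\hat\nu)$ and $t=(\log T)^{-2}$.

Since $\bZ_n(\hat\nu)\ge-2/n$, Lemma \ref{local} (1) gives $c_0\|\hat x\|_\circ^2\le K_n+2$. By convexity, $(1-t)\hat\nu+t\nu^\circ$ lies in $\Theta$, and its local parameter is $(1-t)\hat x$. Lemma \ref{local} (2) applies to both points and yields
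\begin{align*}
 (1-t)q_n(\hat x)+t(1-t)\|\hat x\|_\circ^2=q_n((1-t)\hat x)\le q_n(\hat x)+2\eta_n+2/n .
\end{align*}
Rearranging and using \eqref{cone-bound}, we get
\begin{align*}
 \|\hat x-x^*\|_\circ^2&\le\|x^*\|_\circ^2+2\bG_n(\hat x)-(1-t)\|\hat x\|_\circ^2+\frac{2\eta_n+2/n}t\\
 &\le\|x^*\|_\circ^2+\frac{D_n}{1-t}+\frac{2\eta_n+2/n}t .
\end{align*}
By Lemma \ref{local} (2), the squared norms $\|\hat x-x^*\|_\circ^2$ and $\|x^*\|_\circ^2$ are within $\eta_n$ of $T\ell(\nu^*,\hat\nu)$ and $T\ell(\nu^*,\nu^\circ)$. Moreover $tE[D_n]\to0$ and $(E[\eta_n]+1/n)/t\to0$. Lemma \ref{mean-D} therefore gives
\begin{align*}
 E[T\ell(\nu^*,\hat\nu)]\le T\ell(\nu^*,\nu^\circ)+(d_2+1)\deg\nu^\circ+\delta+o(1)=\mathcal{R}_n(\nu^*)+\delta+o(1).
\end{align*}
The sequence of true values was arbitrary, so the upper limit in \eqref{oracle} is at most $\delta$. For the lower limit, take the interior point $\nu^*=0$. Then $\mathcal{R}_n=0$, and $E[T\ell(0,\hat\nu)]\to\delta$ by Theorem \ref{main-1} (3).

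It remains to bound $\delta$. Divide $\Lambda$ into $\lceil\log_2(\lambda_+/\lambda_-)\rceil$ intervals whose endpoints have ratio at most two. The cross terms in the double integral \eqref{mass} are nonnegative, so $Q_\infty(\xi)$ is at most the sum of the corresponding variables for these intervals. By scaling and \eqref{Q-bound}, each of them has mean at most
\begin{align*}
 4d_2E\sup_{[1,2]}\|\xi\|_{\rm op}^2\le8d_2\Bigl\{E\|\xi(1)\|_{\rm op}^2+\int_1^2E\|\partial_\lambda\xi(\lambda)\|_{\rm op}^2d\lambda\Bigr\}\le C_0d_2^2 .
\end{align*}
The last step holds because $\xi(1)$ and $\partial_\lambda\xi(\lambda)$ are bounded multiples of standard Gaussian elements of $\bS$, whose squared operator norm has mean $O(d_2)$.
\end{proof}

\section{One-dimensional case}\label{sec-one}
Let $d_2=1$, with $d_1$ still arbitrary. The signal is then a sum of independent scalar Ornstein-Uhlenbeck processes. If $a_j$ and $\alpha_j$ are the eigenvalues of $a$ and $\alpha_+$, Lemma \ref{factor} (1) gives
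\begin{align}
 \label{scalar}F_\pm(s)=\prod_j\frac{s\pm\alpha_j}{s+a_j},\qquad N(s)=\prod_j\frac{s-a_j}{s+\alpha_j}.
\end{align}
In this case the maximization of $\bH_n$ itself is a convex problem.

\begin{proposition}
For $d_2=1$, the kernels $k_\nu$ with $\nu\in\Theta$ are exactly the functions $\int e^{-\lambda u}w(d\lambda)$, where $w$ is a finitely supported nonnegative measure on $\Lambda$ with $\int\lambda^{-1}w(d\lambda)\le1-\rho^{-1/2}$. Maximizing $\bH_n$ over $\Theta$ is equivalent to minimizing
\begin{align*}
 \sum_{i=1}^n\Bigl\{\Delta_iY-h\sum_{j<i}\Delta_jY\int e^{-\lambda(t_i-t_j)}w(d\lambda)\Bigr\}^2
\end{align*}
over these measures.
\end{proposition}
\begin{proof}
If $\nu\in\Theta$, then $w(d\lambda)=F_+(\lambda)\nu(d\lambda)$ is nonnegative by \eqref{scalar}, and $1-g_w(0)=f(0)^{-1/2}\ge\rho^{-1/2}$.

Conversely, given $w$, put $\nu(d\lambda)=\{1-g_w(\lambda)\}w(d\lambda)\ge0$. Partial fractions give
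\begin{align*}
 \{1-g_w(s)\}\{1-g_w(-s)\}=1-\psi_\nu(s),
\end{align*}
so $\nu\in\Theta$. Since $|g_w|<1$ on the closed right half-plane, the rational function $(1-g_w)F_+$ has neither zeros nor poles there. It has modulus one on the imaginary axis and equals one at infinity, so it is identically one. Thus $k_\nu$ is the required kernel. The last assertion follows by completing the square in \eqref{def-H}.
\end{proof}

By Theorem \ref{main-1} (2) and \eqref{scalar}, a weak additional component with rate $\lambda$ is detected as if it stood alone in white noise, with its variance multiplied by
\begin{align*}
 \prod_{j=1}^d\Bigl(\frac{\lambda-a_j}{\lambda+\alpha_j}\Bigr)^2 .
\end{align*}
For $d=1$, we have $\alpha_1=(a^2+b^2c^2/\sigma^2)^{1/2}$ in the coefficients of \eqref{eq-X}--\eqref{eq-Y}. The simulation table of \citet{Kurisaki} uses $(a,b,c,\sigma)=(1.5,0.3,1,0.02)$, for which $\alpha_1\approx15.07$. A second component with rate $\lambda=3$ then needs about $145$ times the variance that would give the same asymptotic power in white noise. The critical value of the test is the same in both situations.

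\end{document}
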